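\documentclass{article}
\usepackage{amsmath, amsthm, amssymb, bm, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\CE{\mathcal{E}}
\def\CG{\mathcal{G}}
\def\CW{\mathcal{W}}
\def\CX{\mathcal{X}}
\def\CY{\mathcal{Y}}
\def\bR{\mathbb{R}}
\def\bX{\mathbf{X}}
\def\bth{\bm{\theta}}
\def\bph{\bm{\phi}}
\def\eall{\epsilon^{\mathrm{all}}_d}
\def\emon{\epsilon^{\mathrm{mon}}_d}
\def\enl{\epsilon^{\mathrm{nl}}_d}
\def\VaR{\mathrm{VaR}}
\def\ES{\mathrm{ES}}

\begin{document}
\title{Monotonicity and extreme risks in heterogeneous portfolios -- a minimax approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A risk measure, however it is fitted to data, may not give a smaller value to a larger loss. We determine the statistical cost of this axiom when averaging bounded risks over $d$ independent lines of business, each with its own parameter in an arbitrary dominated model. For any countable ordered set of positions, the best monotone valuation is a sum of one-line monotone valuations, up to universal constants and an error $d^{-1/2}$. For expected payoffs on finitely many outcomes, the best nonlinear expectation is, in the same sense, a linear one.

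We then take $N$ Pareto claims per line, with known scale and a known lower bound on the tail indices, and let $d\to\infty$. We ask for the Value at Risk of any given sub-portfolio at tail probability $\beta\to0$, with an error negligible beside the largest value the model allows. A monotone rule can supply this if and only if $\log(1/\beta)\le(1+o(1))\tau_*$, where $\tau_*-N\log(1+\tau_*/N)=\log d$. An unrestricted rule can do so if and only if $\log(1/\beta)=o(\tau_*\log d)$.
\end{abstract}

\section{Introduction}
An insurer rarely has only one quantity to estimate. The same data must be used to value many possible positions, and the values must fit together. In particular, a position which loses more in every outcome should not be reported as safer. This requirement, monotonicity, is shared by coherent and convex risk measures \cite{ADEH, FS}, by Value at Risk, and by expectations under any fitted or predictive distribution.

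Cohen \cite{CohenDR} built statistical uncertainty into such a valuation. His DR-expectation maximizes the expected loss over a family of models, with a penalty given by the likelihood. In \cite{CohenEVT} he applied it to Pareto tails, seeking formal support for the warnings of Embrechts, Kl\"uppelberg and Mikosch \cite{EKM} against extrapolating far beyond the data. The conditions obtained there concern one construction, and are mostly sufficient conditions. They leave a basic question open. How far into the tail can \emph{any} nonlinear expectation see, and is it stopped by a shortage of data or by its own axioms?

We answer this for a portfolio of $d$ independent lines of business with unrelated parameters, where accuracy is required uniformly over parameters and positions. Our main result, Theorem \ref{thm:main}, is a duality theorem for estimators which must respect an order. It applies to any dominated model, any preorder and any bounded risk which adds over lines. It reduces the minimax error, up to universal constants and a term $d^{-1/2}$, to a bias--variance problem for a single line. The lower bound has leading constant one, which will let us compute exact limits. Theorem \ref{thm:convex} gives the corresponding reduction for monotone convex valuations of payoffs on finitely many outcomes.

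The consequences for heavy tails are explicit. Suppose each line has $N$ Pareto claims, with known scale and tail index at least $a$. We wish to estimate the probability that a claim from a given sub-portfolio exceeds $\beta^{-1/a}$, with error $o(\beta)$. Write $\tau=\log(1/\beta)$, and let $\tau_*$ solve
\[\tau_*-N\log(1+\tau_*/N)=\log d.\]
As $d\to\infty$, with $N$ and $\beta$ depending on $d$ in any way, we show the following.
\begin{itemize}
\item Every DR-expectation fails once $\tau/\sqrt N\to\infty$.
\item Some nonlinear expectation succeeds if and only if $\limsup\tau/\tau_*\le1$, and monotonicity alone imposes this limit. When $\tau/\tau_*$ tends to a larger finite value, we find the exact limiting error of the best monotone rule.
\item Some estimator succeeds if and only if $\tau=o(\tau_*\log d)$.
\end{itemize}
For fixed $N$, monotone rules therefore stop at $\beta=d^{-1-o(1)}$, essentially at the edge of the pooled sample, although the Pareto model is exactly correct. The same data determine each of these risks for $\beta=\exp(-o(\log^2d))$. The last two thresholds also apply to Value at Risk and, when $a>1$, to expected shortfall.

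Section \ref{sec:val} sets up the problem and Section \ref{sec:cost} states the general theorems, which are proved in the Appendix. Section \ref{sec:tails} treats heavy tails.

\begin{remark}
The closest earlier work is that of Polyanskiy and Wu \cite{PW}. Extending Donoho and Liu \cite{DL} and Juditsky and Nemirovski \cite{JN}, they show that additive estimators of additive functionals are minimax up to constants, by dualizing Le Cam's two-point method. This corresponds to Theorem \ref{thm:main} with the trivial order, and we borrow their use of the minimax theorem. Their lower bound needs two hypotheses which the data cannot distinguish. Ours may be easy to distinguish, and the new step is to show that no \emph{increasing} event separates them in the required direction.

Bickel and Ritov \cite{BR} ask when one estimator can serve many functionals, and Jacob and Thiery \cite{JT} study the existence of nonnegative unbiased estimators. Aichele, Cialenco, Jelito and Pitera \cite{ACJP} impose the coherence axioms on a risk estimator as a function of the \emph{sample}. In our applications the axioms concern only the \emph{position}, and the dependence on the sample is unrestricted.
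\end{remark}

\section{Data-driven valuations}\label{sec:val}
We observe independent records $\bX=(X_1,\dots,X_d)$, one for each line, with values in a measurable space $\CX$. The record $X_j$ has law $P_{\theta_j}$, where $\bth=(\theta_j)\in\Theta^d$ is unknown and the family $\{P_\theta\}$ is dominated. We write $Pg$ for $\int g\,dP$.

On each line we hold a position $\phi_j$ from a preordered set $\Phi$, and this carries a risk $T(\theta_j,\phi_j)\in[0,1]$. The quantity of interest is
\[V(\bth,\bph)=\frac1d\sum_{j=1}^dT(\theta_j,\phi_j).\]

\begin{definition}
A valuation assigns to each $\bph\in\Phi^d$ a real measurable function $\CE(\bph)$ of the data. It is monotone (respectively convex) if $\bph\mapsto\CE(\bph)$ is increasing (respectively convex) for all data. Its error is the infimum of those $\epsilon$ for which
\[P_{\bth}\big(|\CE(\bph)-V(\bth,\bph)|>\epsilon\big)\le\tfrac1{100}\qquad\text{for all }\bth\text{ and }\bph.\]
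We write $\eall$, $\emon$ and $\enl$ for the infimum of the error over all, over monotone, and over monotone convex valuations. The last is defined when $\Phi$ is convex.
\end{definition}

Throughout, `increasing' means nondecreasing.

\begin{example}\label{ex:payoff}
The next claim arises on a line $J$, uniform on $\{1,\dots,d\}$. Let $\CY$ be a finite set of extreme outcomes. Given $J=j$, the outcome $y\in\CY$ has probability $\beta\nu_{\theta_j}(y)$, where $\beta\in(0,1]$ and $\nu_\theta$ is a sub-probability vector. Take $\Phi=[0,1]^{\CY}$ and $T(\theta,\phi)=\nu_\theta\cdot\phi$. Then $V$ is the expectation of the loss $\xi$ which equals $\phi_J(y)/\beta$ on an extreme outcome $y$, and zero otherwise.

Applying any data-driven nonlinear expectation to $\xi$ gives a monotone convex valuation. One instance is the DR-expectation
\[\sup_{Q}\Big\{E_Q[\xi]-\big(\alpha(Q)/k\big)^\gamma\Big\}\]
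of \cite{CohenDR}, where $\alpha(Q)$ is the shortfall of the log-likelihood of $Q$ from its maximum. Its truncated version in \cite{CohenEVT} is another.
\end{example}

\begin{remark}
The probability is taken for one position at a time, so no multiple comparison is involved. Our lower bounds also apply to prudent valuations: one which lies in $[V,V+\epsilon]$ with probability $0.99$ has error at most $\epsilon$.
\end{remark}

\subsection{Ordered experiments}
It is useful to treat the position as part of both the observation and the parameter. Put $W_j=(X_j,\phi_j)$ and $\vartheta_j=(\theta_j,\phi_j)$, and declare $(x,\phi)\preceq(x',\phi')$ when $x=x'$ and $\phi\preceq\phi'$. A monotone valuation is then precisely an estimator which is increasing in each $W_j$. If $\Phi$ is countable, we are in the following setting.

\begin{assumption}\label{assn:order}
Assume that
\begin{enumerate}[(i)]
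\item $\CW$ is a measurable space with a preorder $\preceq$;
\item the $W_j$ are independent with laws $P_{\vartheta_j}$, from a family $\{P_\vartheta\}$ dominated by a probability measure $\lambda$;
\item the target is $V=d^{-1}\sum_jT(\vartheta_j)$, where $T$ takes values in $[0,1]$.
\end{enumerate}
Here $\emon$ denotes the minimax error of estimators increasing in each $W_j$.
\end{assumption}

Other choices of $\preceq$ are allowed. Equality gives the unrestricted problem, while an order on $\CX$ requires a worse claims record never to reduce the valuation.

\section{The cost of monotonicity}\label{sec:cost}
As the true risk is increasing in the position, one might expect to be able to make an estimate increasing at little cost. A small example shows the difficulty.

\begin{example}\label{ex:coin}
Let $\Theta=\Phi=\CX=\{0,1\}$ and $T(\theta,\phi)=\theta\phi$, and suppose $X_j=\theta_j$ with probability $2/3$. A position is a set $A$ of lines. The estimator $d^{-1}\sum_{j\in A}(3X_j-1)$ is unbiased, so $\eall=O(d^{-1/2})$.

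Now let the $\theta_j$ be fair coin tosses. The set $A=\{j:\theta_j=1\}$ has $V\approx1/2$. A set $B$ which takes each line with probability $2/3$, independently of everything else, has $V\approx1/3$. Given the data, however, the lines belong to $A$ independently, each with probability at most $2/3$. For a monotone valuation, $\CE(A)$ is therefore stochastically smaller than $\CE(B)$, and so $\emon$ cannot tend to zero.
\end{example}

The obvious way to ensure monotonicity is to impose it line by line, using $d^{-1}\sum_jg(W_j)$ with $g$ increasing. The accuracy of such rules is described by the following quantity.

\begin{definition}
Let $\CG$ be the set of bounded measurable increasing functions on $\CW$. For $t>0$, put
\[\Delta(t)=\inf_{g\in\CG}\Big\{\sup_\vartheta|P_\vartheta g-T(\vartheta)|+t\sup_\vartheta\sqrt{\mathrm{Var}_\vartheta(g)}\Big\}.\]
\end{definition}

Clearly $\Delta\le1/2$, and $c\Delta(t)\le\Delta(ct)\le\Delta(t)$ for $c\in(0,1]$. A general monotone valuation may pool the lines, learn a prior from them, or optimize over models as the DR-expectation does. Our main theorem shows that none of this helps in the worst case.

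\begin{theorem}\label{thm:main}
Under Assumption \ref{assn:order}, for every $d\ge1$ and $\eta\in(0,1)$,
\[(1-\eta)\,\Delta\Big(\frac14\sqrt{\frac\eta d}\Big)-\frac1{\sqrt d}\ \le\ \emon\ \le\ \Delta\Big(\frac{10}{\sqrt d}\Big).\]
In particular,
\[\tfrac1{12}\Delta(d^{-1/2})-d^{-1/2}\le\emon\le10\,\Delta(d^{-1/2}).\]
The same bounds hold for iid observations (all $\vartheta_j$ known to be equal), provided $\{P_\vartheta\}$ is convex and $T$ is an affine function of $P_\vartheta$.
\end{theorem}
\begin{proof}
This is given in the Appendix.
\end{proof}

For a fixed experiment it follows that $\emon\to\Delta(0+)$, and that $\emon\sim\Delta(d^{-1/2})$ whenever $\Delta$ is positive and slowly varying at zero.

\begin{example}
In Example \ref{ex:coin}, let $g\in\CG$ have bias at most $b$, and put $h=g(\cdot,1)-g(\cdot,0)\ge0$. Then $2b\ge P_0h\ge\frac12P_1h\ge\frac12(1-2b)$, so $b\ge1/6$. This is attained by $g(x,\phi)=(1+\phi)x-\frac12$. Hence $\emon\to1/6$.
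\end{example}

Nonlinear expectations are also convex. In Example \ref{ex:payoff}, the corresponding one-line problem is to turn a record into nonnegative weights on the extreme outcomes. With $|\cdot|$ the $\ell^1$ norm on $\bR^{\CY}$, put
\[\Lambda(t)=\inf_K\Big\{\sup_\theta|P_\theta K-\nu_\theta|+t\sup_\theta\sqrt{P_\theta|K|^2}\Big\},\]
where $K$ ranges over bounded measurable maps $\CX\to[0,\infty)^{\CY}$. This is a version of Le Cam's deficiency \cite{LeCam} in which the kernel need not have mass one.

\begin{theorem}\label{thm:convex}
In the setting of Example \ref{ex:payoff}, for every $d$ and every finite $\CY$,
\[\tfrac1{136}\Lambda(d^{-1/2})-3d^{-1/2}\le\enl\le30\,\Lambda(d^{-1/2}).\]
The upper bound holds even if we allow only classical expectations of $\xi$ under a probability measure fitted to the data.
\end{theorem}
\begin{proof}
This is also given in the Appendix.
\end{proof}

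\section{Heavy tails}\label{sec:tails}
We now give each line the Pareto model studied in \cite{CohenEVT}.

\begin{assumption}\label{assn:Pareto}
The record of line $j$ consists of $N$ iid claims with survival function $x^{-\theta_j}$, $x\ge1$. The indices $\theta_j\in[a,\infty)$ are arbitrary, and $a>0$ is known. Limits are taken as $d\to\infty$, with $N\ge1$ and $\beta\in(0,1)$ arbitrary functions of $d$.
\end{assumption}

The largest Value at Risk which the model allows at tail probability $\beta$ is $x_\beta=\beta^{-1/a}$. We write
\[\tau=\log(1/\beta),\qquad s=\theta/a-1\ge0,\qquad L=\log d,\]
so a claim exceeds $x_\beta$ with probability $\beta e^{-s\tau}$. For a single line, let $S$ be $a$ times the sum of the logarithms of its claims. Then $S$ has a Gamma distribution with shape $N$ and rate $1+s$, and
\begin{equation}\label{eq:LR}
\frac{dP_\theta}{dP_a}=(1+s)^Ne^{-sS}.
\end{equation}
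Define
\[I(u)=u-N\log(1+u/N)\quad(u\ge0),\qquad\tau_*=I^{-1}(L).\]
In the terms of \cite{CohenEVT}, $I(u)$ is the divergence of the index $a$ on a line with $S=N+u$. The function $I$ is convex and increasing, with $I(0)=0$ and $I(u)\le\min\{u,u^2/(2N)\}$. Consequently
\begin{equation}\label{eq:taustar}
\tau_*\ge\max\{L,\sqrt{2NL}\}.
\end{equation}
One checks that $\tau_*\sim L$ if $N=o(L)$, and $\tau_*\sim\sqrt{2NL}$ if $L=o(N)$.

Our estimators will be built from the classical unbiased estimator of an exponential survival probability (Pugh \cite{Pugh}).

\begin{lemma}\label{lem:h}
For $u\ge0$ and $\kappa>0$, let
\[h_u=e^u(1-u/S)^{N-1}1_{\{S>u\}},\qquad h_{u,\kappa}=h_u1_{\{S\le N+u+\kappa\sqrt N\}}.\]
Then, writing $I=I(u)$, for every $\theta\ge a$,
\begin{enumerate}[(i)]
\item $P_\theta h_u=e^{-su}$ and $P_\theta h_u^2\le\exp(2I+\sqrt{2I})$;
\item $|P_\theta h_{u,\kappa}-e^{-su}|\le\kappa^{-2}$ and $P_\theta h_{u,\kappa}^2\le\exp(I+(\kappa+1)\sqrt{2I})$.
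\end{enumerate}
\end{lemma}
\begin{proof}
Substituting in the Gamma density gives, for $F\ge0$,
\begin{equation}\label{eq:shift}
P_\theta[h_uF(S)]=e^{-su}P_\theta[F(S+u)].
\end{equation}
The variable $S$ is stochastically largest under $P_a$, where it has mean and variance $N$. Both claims about means follow, the second by Chebyshev's inequality.

Let $H(S)=\log h_u(S+u)=u-(N-1)\log(1+u/S)$, which is concave and increasing. With $y=\log(1+u/N)$ and $\ell=1-e^{-y}\le y$, we have
\[H(N)=I+y,\qquad0\le H'(N)\le\ell,\qquad I=N(e^y-1-y)\ge Ny^2/2.\]
Bounding $H$ by its tangent at $N$, and using \eqref{eq:shift},
\[P_\theta h_u^2\le P_ae^{H(S)}\le e^{I+y}P_ae^{\ell(S-N)}=e^{I+y+N(y-\ell)}\le e^{2I+y},\]
as $y-\ell\le y^2/2$. Similarly $P_\theta h_{u,\kappa}^2\le e^{H(N+\kappa\sqrt N)}\le e^{I+y+\kappa\sqrt Ny}$. Finally, $y\le\sqrt Ny\le\sqrt{2I}$.
\end{proof}

\subsection{Probability of loss}
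Take $\Phi=\{0,1\}$, so a position is a sub-portfolio $A\subseteq\{1,\dots,d\}$. Let $\xi_A$ be the size of the next claim if its line $J$ lies in $A$, and zero otherwise. With $T(\theta,\phi)=\phi e^{-s\tau}$, our target is
\[V(\bth,A)=\frac{P(\xi_A>x_\beta)}{\beta}=\frac1d\sum_{j\in A}e^{-s_j\tau}.\]
Monotonicity now asks only that $\CE(A)\le\CE(B)$ when $A\subseteq B$.

\begin{theorem}\label{thm:mon}
Under Assumption \ref{assn:Pareto}, $\emon\to0$ if and only if $\limsup\tau/\tau_*\le1$. In that case, a classical expectation under a fitted measure has vanishing error. If instead $\tau/\tau_*\to r\in(1,\infty)$, then
\[\emon\longrightarrow\psi(r):=\frac12\max_{0\le w\le1}\frac{w-w^r}{1+w}.\]
\end{theorem}
\begin{proof}
Passing to subsequences, we may suppose $\tau/\tau_*\to r\in[0,\infty]$.

\emph{Lower bound.} Fix $\eta,w\in(0,1)$. Choose $g\in\CG$ within $1/d$ of the infimum defining $\Delta(\frac14\sqrt{\eta/d})$, and let $b$ be its maximal bias. By Theorem \ref{thm:main}, $\emon\ge(1-\eta)b-o(1)$. As $\Delta\le1/2$, the function $h=g(\cdot,1)-g(\cdot,0)$ satisfies
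\[h\ge0,\qquad|P_\theta h-e^{-s\tau}|\le2b,\qquad P_ah^2=O(d).\]
We claim that $2b\ge(w-w^r)/(1+w)-o(1)$, where $w^\infty=0$. We may assume $b\le1/4$, so that $c:=P_ah\ge1-2b\ge1/2$.

Since $h$ is nonnegative, $dM=(h/c)\,dP_a$ defines a probability measure. By Jensen's inequality, its entropy relative to $P_a$ is at most $\log(P_ah^2/c^2)\le L+O(1)$. The variational inequality for relative entropy then gives, for $\ell\in[0,1)$,
\[\ell E_M[S]+N\log(1-\ell)\le L+O(1).\]
If $v=E_M[S]-N$ is positive, the choice $\ell=v/(N+v)$ yields $I(v)\le L+O(1)$. By convexity of $I$, in all cases $v\le(1+o(1))\tau_*$.

Take $s=\log(1/w)/\tau_*$, so that $Ns^2\to0$ by \eqref{eq:taustar}. From \eqref{eq:LR} and Jensen's inequality,
\[P_\theta h=c(1+s)^NE_M[e^{-sS}]\ge c\exp(-Ns^2/2-sv)\ge(1-2b)w-o(1).\]
On the other hand, $P_\theta h\le w^r+2b+o(1)$. This proves the claim. As $\eta$ and $w$ were arbitrary, $\liminf\emon\ge\psi(r)>0$ for $r\in(1,\infty)$, and $\liminf\emon\ge1/4$ for $r=\infty$.

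\emph{Upper bound.} Let $r<\infty$. Put $u=\min\{\tau,(1-L^{-1/8})\tau_*\}$ and $h=h_{u,\kappa}$, with $\kappa=L^{1/4}$. Then $I(u)\le L-L^{7/8}$, so Lemma \ref{lem:h} gives
\[P_\theta h=e^{-su}+o(1),\qquad P_\theta h^2\le\exp\big(L-L^{7/8}+O(L^{3/4})\big)=o(d),\]
uniformly in $\theta$. Also $\tau/u\to\max\{r,1\}$.

If $r\le1$, then $e^{-su}-e^{-s\tau}\to0$ uniformly in $s$, so $\CE(A)=d^{-1}\sum_{j\in A}h(X_j)$ has vanishing error. As $0\le\beta h\le1$, this is a classical expectation, in a model where a claim on line $j$ exceeds $x_\beta$ with probability $\beta h(X_j)$.

If $r>1$, we also use the function $g^*$ from the first part of the proof of Theorem \ref{thm:all} below, which relies only on Lemma \ref{lem:h}. It has mean $e^{-s\tau}+o(1)$ and second moment $o(d)$. With $c=1-2\psi(r)>0$, define the monotone valuation
\[\CE(A)=\frac cd\sum_{j\in A}h(X_j)+\frac1{2d}\sum_{j=1}^d\big(g^*(X_j)-ch(X_j)\big).\]
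Its variance tends to zero. Writing $w=e^{-su}$, each line contributes a bias of $\pm\frac12(w^r-cw)+o(1)$. By convexity $w^r-cw\le1-c=2\psi(r)$, and by the definition of $\psi$ we have $cw-w^r\le2\psi(r)$. The error is thus at most $\psi(r)+o(1)$.
\end{proof}

To see that this limit is caused by the axiom, we solve the unrestricted problem as well. The construction extrapolates from several lower levels, using weights of both signs. Chebyshev polynomials gain a logarithmic factor in a similar way in the work of Wu and Yang \cite{WY} on unseen species.

\begin{theorem}\label{thm:all}
Under Assumption \ref{assn:Pareto}, $\eall\to0$ if and only if $\tau=o(\tau_*\log d)$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Put $m=\lfloor L/8\rfloor$, $R=\lceil8m\tau/\tau_*\rceil$ and $v=\tau/R$. Then $mv\le\tau_*/8$, so $I(mv)\le L/8$. We use the approximation of monomials due to Newman and Rivlin \cite{NR}. If $Z$ is a sum of $R$ independent random signs and $C_i$ is the $i$th Chebyshev polynomial, then $w^R=E[C_{|Z|}(w)]$. Hence
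\[p(w)=E\big[C_{|Z|}(w)1_{\{|Z|\le m\}}\big]=\sum_{i=0}^mp_iw^i\]
satisfies $|p(w)-w^R|\le P(|Z|>m)\le R/m^2$ on $[0,1]$. The recursion $C_{i+1}=2wC_i-C_{i-1}$ shows that $\sum_i|p_i|\le e^m$.

Let $g^*=\sum_ip_ih_{iv}$. By Lemma \ref{lem:h}(i), $P_\theta g^*=p(e^{-sv})$, which is within $R/m^2$ of $e^{-s\tau}$. Our assumption on $\tau$ gives $R/m^2\to0$. Moreover,
\[\sqrt{P_\theta(g^*)^2}\le\exp\big(m+L/8+O(\sqrt L)\big)\le d^{1/4+o(1)}.\]
So $d^{-1}\sum_{j\in A}g^*(X_j)$ has vanishing error.

\emph{Necessity.} Suppose that $\eall\to0$ and $\tau\ge c\tau_*L$ along a subsequence, for some $c>0$. Apply Theorem \ref{thm:main} to the whole portfolio, with the trivial order. This gives bounded functions $g$ with $P_ag^2=O(d)$, for which $G(s)=P_\theta g$ satisfies $\sup_{s\ge0}|G(s)-e^{-s\tau}|\to0$.

By \eqref{eq:LR}, $G$ extends analytically to $\operatorname{Re}s>-1$. Put $\varrho=L/(4\tau_*)$, so that $\varrho\le1/4$ and $N\varrho^2\le L/32$ by \eqref{eq:taustar}. For $|s|\le\varrho$ and $d$ large, the Cauchy--Schwarz inequality gives
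\[|G(s)|^2\le P_ag^2\,\Big(1+\frac{|s|^2}{1+2\operatorname{Re}s}\Big)^N\le P_ag^2\,e^{2N\varrho^2}\le e^{2L}.\]
Thus $\zeta\mapsto G(\varrho\zeta^2)$ is bounded by $e^L$ on the upper half of the unit disc, and by $2$ on its diameter. The harmonic measure of the semicircle at $\zeta$ is $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le2|\zeta|$. Since $\varrho\tau\ge cL^2/4$, the maximum principle for $\log|G|$ yields
\[|G(z/\tau)|\le2\exp\Big(2L\sqrt{|z|/(\varrho\tau)}\Big)\le2\exp\big(4\sqrt{|z|/c}\big)\qquad\text{for }|z|<\varrho\tau.\]
Now $\varrho\tau\to\infty$, and $G(z/\tau)\to e^{-z}$ for $z\ge0$. By Vitali's theorem this convergence holds for every complex $z$, which contradicts the last bound when $z$ is large and negative.
\end{proof}

The DR-expectation stops short of both thresholds, since $\tau_*/\sqrt N\to\infty$.

\begin{proposition}
Under Assumption \ref{assn:Pareto}, suppose $\tau/\sqrt N\to\infty$. Then the error of the DR-expectation of $\beta^{-1}1_{\{\xi_A>x_\beta\}}$, over the models $\bth\in[a,\infty)^d$, is bounded away from zero. This holds for any choice of $k$, $\gamma$ and truncation.
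\end{proposition}
\begin{proof}
The maximum likelihood estimate is not penalized, and it has $\hat\theta_j=a$ whenever $S_j\ge N$. The DR-expectation for the whole portfolio is therefore at least the fraction of lines with $S_j\ge N$. Let every $s_j=N^{-1/2}$. This fraction has variance at most $1/d$ and mean $P_a(S\ge N+\sqrt N)$, which is bounded away from zero in $N$ by the central limit theorem. However, $V=e^{-\tau/\sqrt N}\to0$.
\end{proof}

\subsection{Value at Risk and expected shortfall}
These risk measures do not add over lines, but far in the tail they are determined by $V$. Recall that
\[\VaR_\beta(\xi)=\inf\{x:P(\xi>x)\le\beta\},\qquad\ES_\beta(\xi)=\int_0^1\VaR_{p\beta}(\xi)\,dp.\]
Call an estimate of either quantity \emph{reliable} if its error is $o(x_\beta)$ with probability at least $0.99$, uniformly in $\bth$ and $A$. This gives a vanishing relative error for sub-portfolios whose risk is of the largest possible order.

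\begin{corollary}
Under Assumption \ref{assn:Pareto}, let $\beta\to0$. There is a reliable estimate of $\VaR_\beta(\xi_A)$ if and only if $\tau=o(\tau_*\log d)$. There is one which is increasing in $A$ if and only if $\limsup\tau/\tau_*\le1$. If $a>1$, the same is true of $\ES_\beta(\xi_A)$.
\end{corollary}
\begin{proof}
Take any sequence of pairs $(\bth,A)$ along which $V\to v\in[0,1]$. For fixed $y>0$ and small $\beta$,
\[\beta^{-1}P(\xi_A>yx_\beta)=\frac{y^{-a}}d\sum_{j\in A}e^{-s_j(\tau+a\log y)}\longrightarrow vy^{-a},\]
because $e^{-s(\tau+a\log y)}-e^{-s\tau}\to0$ uniformly in $s\ge0$. Hence $\VaR_{p\beta}(\xi_A)/x_\beta\to(v/p)^{1/a}$ for $p\in(0,1]$. These ratios are at most $p^{-1/a}$, so dominated convergence applies when $a>1$. It follows that, uniformly in $\bth$ and $A$,
\[\frac{\VaR_\beta(\xi_A)}{x_\beta}=V^{1/a}+o(1),\qquad\frac{\ES_\beta(\xi_A)}{x_\beta}=\frac a{a-1}V^{1/a}+o(1).\]
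The map $v\mapsto v^{1/a}$ is an increasing homeomorphism of $[0,1]$. After clipping to the appropriate range, it converts estimates of $V$ with vanishing error into reliable estimates, and conversely, preserving monotonicity. Now apply Theorems \ref{thm:mon} and \ref{thm:all}.
\end{proof}

\subsection{Bias correction}
Monotonicity can also cost a power of the sample size. Replace Assumption \ref{assn:Pareto} by a model in which each line has one claim, with survival function
\begin{equation}\label{eq:Hall}
\theta x^{-a}+(1-\theta)x^{-a(1+\rho)},\qquad x\ge1,\quad\theta\in[0,1],
\end{equation}
where $a,\rho>0$ are known. We take $\Phi=\{0,1\}$ and $T(\theta,\phi)=\theta\phi$, so $V$ is the limit of $P(\xi_A>x_\beta)/\beta$ as $\beta\to0$.

Counting exceedances of a high threshold gives the rate $d^{-\rho/(2\rho+1)}$, familiar from Hall and Welsh \cite{HW}. When the form of the second term is known, one expects to do better by correcting the bias (see, for example, Foug\`eres, de Haan and Mercadier \cite{FHM}). Here a risk measure cannot.

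\begin{theorem}
In the model \eqref{eq:Hall}, $\eall=O(d^{-1/2})$, while $\emon$ is of exact order $d^{-\rho/(2\rho+1)}$. The latter rate is attained by counting exceedances.
\end{theorem}
\begin{proof}
The variable $U=X^{-a}$ is uniform on $[0,1]$ under $P_1$, and has density $(1+\rho)u^\rho$ under $P_0$. Its mean is a nonconstant affine function of $\theta$. So $\theta$ has a bounded unbiased estimator, which gives the first claim.

Let $q=d^{-1/(2\rho+1)}$, so that $\sqrt q=q^{-\rho}d^{-1/2}$. The increasing function $g=\phi q^{-1}1_{\{U<q\}}$ has bias at most $q^\rho$ and variance at most $1/q$. Hence $\Delta(d^{-1/2})\le2q^\rho$.

Conversely, let $g\in\CG$ have bias at most $b$ and standard deviation at most $\sigma$, and put $h=g(\cdot,1)-g(\cdot,0)\ge0$. Splitting at $U=q$,
\[1-2b\le P_1h\le\sqrt{qP_1h^2}+q^{-\rho}P_0h\le2q^{-\rho}\big(b+\sigma d^{-1/2}\big)+\sqrt q\,(1+2b).\]
For large $d$ this forces $b+\sigma d^{-1/2}\ge q^\rho/4$. As $d^{-1/2}=o(q^\rho)$, the result follows from Theorem \ref{thm:main}.
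\end{proof}

\begin{remark}
The lower bounds of this section persist in any larger model, such as the generalized Pareto family with unknown scale. We have not found the matching upper bounds there. The bounds rely on having many lines which may differ, and say nothing about a single homogeneous sample. For general payoffs, we also do not know whether $\Lambda$ can be of larger order than $\Delta$, that is, whether convexity has a statistical cost beyond that of monotonicity.
\end{remark}

\section*{Appendix}
We use Ky Fan's minimax theorem \cite{Fan} in the following form. Let $F(x,y)$ be convex and lower semicontinuous in $x$ on a compact convex set, and concave in $y$ on a convex set. Then $\min_x\sup_yF=\sup_y\min_xF$.

A \emph{prior} will mean a finitely supported probability measure on the parameters. The \emph{mixture} of a prior $\pi$ is $\int P_\vartheta\,\pi(d\vartheta)$. The next lemma finds two priors such that the riskier one has, up to a small error, the stochastically smaller mixture.

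\begin{lemma}\label{lem:dual}
Under Assumption \ref{assn:order}, let $0\le\delta<\Delta(t)$. There are priors $\pi_+,\pi_-,\bar\pi$, with mixtures $M_+,M_-,\mu$, and a bounded function $p$, such that
\begin{enumerate}[(i)]
\item $\pi_+T-\pi_-T\ge2\delta$;
\item $M_+g-M_-g\le2\mu(pg)$ for every $g\in\CG$;
\item $\mu p=0$ and $\mu p^2\le4t^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\CG_R=\{g\in\CG:|g|\le R\}$. In $L^2$ of any probability measure this set is convex and bounded. It is also closed: a convergent sequence has an almost surely convergent subsequence, whose pointwise upper limit lies in $\CG_R$. Hence it is weakly compact.

For priors $\pi_+,\pi_-,\pi_0$, with mixtures $M_+,M_-,M_0$, put
\[F(g;\pi_+,\pi_-,\pi_0)=\tfrac12(\pi_+T-M_+g)-\tfrac12(\pi_-T-M_-g)+t\sqrt{M_0g^2}.\]
This is concave in the priors. On $\CG_R\subset L^2(\lambda)$ it is convex and, by dominated convergence, continuous, so it is weakly lower semicontinuous. Its supremum over the priors is half the oscillation of $T(\vartheta)-P_\vartheta g$, plus $t\sup_\vartheta\sqrt{P_\vartheta g^2}$. This is at least $\Delta(t)$, because adding a constant to $g$ centres the bias without changing the variance. By the minimax theorem with $R=t^{-2}$, we can fix priors for which $F\ge\delta$ on $\CG_{t^{-2}}$.

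Let $\bar\pi=(\pi_++\pi_-+2\pi_0)/4$, with mixture $\mu$, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. Put
\[D=\tfrac12(\pi_+T-\pi_-T)\le\tfrac12,\qquad f=\frac12\frac{d(M_+-M_-)}{d\mu},\qquad|f|\le2.\]
As $M_0\le2\mu$, we have
\begin{equation}\label{eq:dual}
D-\mu(fg)+\sqrt2\,t\|g\|\ge\delta\qquad\text{for all }g\in\CG_{t^{-2}}.
\end{equation}
Taking $g=0$ gives (i).

Let $p$ be the nearest point to $f$ in $\CG_2$, that is, its isotonic regression. Clipping a function at $\pm2$ keeps it increasing and moves it no further from $f$. So $p$ is also nearest to $f$ in the convex cone $\CG$, and the first-order conditions are
\[\mu\big((f-p)g\big)\le0\quad\text{for all }g\in\CG,\qquad\mu\big((f-p)p\big)=0.\]
The first of these is (ii). Applied to $g=\pm1$, it also gives $\mu p=\mu f=0$. Finally, take $g=p/(2t^2)$ in \eqref{eq:dual} and use $\mu(fp)=\|p\|^2$. With $y=\|p\|/t$, we obtain $y^2-\sqrt2\,y\le2(D-\delta)\le1$, so $y\le2$.
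\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound is Chebyshev's inequality for $d^{-1}\sum_jg(W_j)$. For the lower bound, put $t=\frac14\sqrt{\eta/d}$. We may assume $\Delta(t)>0$, and apply Lemma \ref{lem:dual} with any $\delta\in[0,\Delta(t))$.

\emph{One line.} Let $\Pi_\pm=(1-\eta)\pi_\pm+\eta\bar\pi$, with mixtures $Q_\pm\ge\eta\mu$. Define
\[\tilde p=\max\{2(1-\eta)p,-\eta\},\qquad d\tilde Q=dQ_-+\tilde p\,d\mu.\]
Then $\tilde Q$ is a nonnegative measure, and by (ii)
\begin{equation}\label{eq:dom}
Q_+g\le\tilde Qg\qquad\text{for all nonnegative }g\in\CG.
\end{equation}
We have $|\tilde p|\le2|p|$. Since $\mu p=0$ and $(y-\eta)^+\le y^2/(4\eta)$, we also have $\mu\tilde p\le\mu(2|p|-\eta)^+\le\mu p^2/\eta$. Therefore, by (iii),
\[\int\Big(\frac{d\tilde Q}{dQ_-}\Big)^2dQ_-\le1+2\mu\tilde p+\frac{\mu\tilde p^2}\eta\le1+\frac{24t^2}\eta=1+\frac3{2d}.\]

\emph{All lines.} Let $E\subseteq\CW^d$ be an event whose indicator is increasing in each coordinate. As $\tilde Q$ is nonnegative, we can apply \eqref{eq:dom} to one coordinate at a time. Together with the Cauchy--Schwarz inequality, this gives
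\begin{equation}\label{eq:tensor}
Q_+^{\otimes d}(E)\le\tilde Q^{\otimes d}(E)\le e^{3/4}\sqrt{Q_-^{\otimes d}(E)}.
\end{equation}

\emph{Conclusion.} Suppose an increasing estimator $\CE$ has error less than $(1-\eta)\delta-d^{-1/2}$. Consider the increasing event
\[E=\big\{\CE>\tfrac12(\Pi_+T+\Pi_-T)\big\}.\]
Draw the $\vartheta_j$ independently from $\Pi_\pm$, so the data have law $Q_\pm^{\otimes d}$. By Hoeffding's inequality, $V$ deviates from $\Pi_\pm T$ by $d^{-1/2}$ or more in a given direction with probability at most $e^{-2}$. Also $\Pi_+T-\Pi_-T\ge2(1-\eta)\delta$, and $e^{-2}+0.01<0.15$. Hence $Q_+^{\otimes d}(E)\ge0.85$ and $Q_-^{\otimes d}(E)\le0.15$. This contradicts \eqref{eq:tensor}, as $e^{3/4}\sqrt{0.15}<0.83$.

Letting $\delta\uparrow\Delta(t)$ proves the lower bound, and $\eta=1/2$ gives the constant $1/12$. In the convex iid case, $Q_\pm$ are themselves members of the model, with targets $\Pi_\pm T$, so the same argument applies.
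\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Put $t=d^{-1/2}$.

\emph{Upper bound.} Given $K$, let $b$ and $\sigma$ be the two suprema in the definition of $\Lambda$. For each $\bph$, the valuation $\CE(\bph)=d^{-1}\sum_jK(X_j)\cdot\phi_j$ is within $b+15t\sigma$ of $V$, except with probability $1/225$. Dividing it by $\max\{1,\CE(\mathbf1)\}$ changes it by at most $(\CE(\mathbf1)-1)^+\le|\CE(\mathbf1)-V(\bth,\mathbf1)|$. The result has error at most $30(b+t\sigma)$, and is integration against a sub-probability measure on $\{1,\dots,d\}\times\CY$. Multiplying this measure by $\beta$, and placing the remaining mass on non-extreme outcomes, gives the required probability measure.

\emph{A least favourable prior.} We may assume $\Lambda(t)>0$. Let $0\le\delta<\Lambda(t)$. For a finitely supported law $\pi$ of $(\theta,u)\in\Theta\times[-1,1]^{\CY}$, and a prior $\pi_0$ with mixture $M_0$, put
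\[F(K;\pi,\pi_0)=E_\pi\big[(\nu_\theta-P_\theta K)\cdot u\big]+t\sqrt{M_0|K|^2}.\]
The set of $K\ge0$ with $|K|\le2/t^2$ is weakly compact. As in Lemma \ref{lem:dual}, we can fix $\pi$ and $\pi_0$ such that $F\ge\delta$ on this set.

Let $(\theta,u)$ be drawn from $\pi$ with probability $1/2$, and otherwise let $\theta\sim\pi_0$ and $u=0$. Given $(\theta,u)$, let $X\sim P_\theta$. Write
\[D=E[\nu_\theta\cdot u]\le\tfrac12,\qquad\bar u(X)=E[u|X],\qquad q=\max_y\bar u_y^+\le1.\]
Then, for every $K$ in our set,
\[2D-2E[K\cdot\bar u]+\sqrt2\,t\sqrt{E|K|^2}\ge\delta.\]
Taking $K=0$ gives $D\ge\delta/2$. Next let $K$ put mass $2q/t^2$ on a coordinate where $\bar u$ is largest. With $z=\sqrt{Eq^2}/t$, this gives $4z^2-2\sqrt2\,z\le1$, so $Eq^2\le1/d$.

\emph{Linearization.} Let $\CE$ be monotone and convex, with error less than $\epsilon$. Let $\hat\nu=(\hat\nu_1,\dots,\hat\nu_d)$ be its subgradient of least Euclidean norm at the constant position $\frac12$. This is measurable in the data, and nonnegative by monotonicity. For $\mathbf v$ with entries in $[-1,1]$,
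\[\CE(\tfrac12)-\CE(\tfrac12-\tfrac12\mathbf v)\le\tfrac12\hat\nu\cdot\mathbf v\le\CE(\tfrac12+\tfrac12\mathbf v)-\CE(\tfrac12).\]
Extending $V$ linearly, we obtain, for all $\bth$ and $\mathbf v$,
\begin{equation}\label{eq:lin}
P_{\bth}\big(|\hat\nu\cdot\mathbf v-V(\bth,\mathbf v)|>4\epsilon\big)\le0.03.
\end{equation}

\emph{Conclusion.} Let $(\theta_j,u_j,X_j)$ be independent copies of $(\theta,u,X)$. Put $m_j=|\hat\nu_j|$, $m=(\sum_jm_j^2)^{1/2}$ and $B=4\epsilon+10t$.

First apply \eqref{eq:lin} with $v_j=\sigma_j\mathbf1$, for independent random signs $\sigma_j$. Here $V$ has mean zero and variance at most $t^2$, so $P(|\sum_j\sigma_jm_j|>B)\le0.04$. Given the data, the Paley--Zygmund inequality shows that $|\sum_j\sigma_jm_j|\ge m/2$ with probability at least $3/16$. Hence $P(m>2B)<0.22$.

Now take $\mathbf v=\mathbf u$. Given the data, the $u_j$ are independent, so $\hat\nu\cdot\mathbf u$ has conditional variance at most $m^2$. Because $\hat\nu\ge0$, its conditional mean is at most
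\[\sum_jm_jq(X_j)\le m\Big(\sum_jq(X_j)^2\Big)^{1/2}.\]
By the inequalities of Markov and Chebyshev, $\hat\nu\cdot\mathbf u\le8m$ with probability at least $7/8$. Thus $\hat\nu\cdot\mathbf u\le16B$ with probability at least $0.65$.

On the other hand, $V(\bth,\mathbf u)$ has mean $D$ and variance at most $t^2$. So \eqref{eq:lin} gives $\hat\nu\cdot\mathbf u\ge D-B$ with probability at least $0.96$. The two events intersect, and therefore $\delta\le2D\le34B=136\epsilon+340t$. Letting $\delta\uparrow\Lambda(t)$ completes the proof.
\end{proof}

\end{document}
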